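# Universal Discretization of the Super-Twisting Controller: Near-Optimal Sampled Accuracy for Disturbances of Unknown Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integrator with a Lipschitz perturbation is controlled from exact samples with period $h$, and the error is measured at the sampling instants. The modified implicit super-twisting controller achieves the error $Lh^2$, where $L$ is the actual Lipschitz constant, but gains nothing when the perturbation is predictable. This paper adds a bounded, data-driven predictor to that controller. For any prescribed $A>1$ and sufficiently large gains, the error is at most $ALh^2$ after a finite time. Moreover, the same controller is near-optimal for every convex, symmetric, shift-invariant class of disturbances. Its worst-case steady-state error is within a factor, depending only on $A$, of that of any deterministic causal controller with the same guarantee. The value $A=3/2$ is a sharp threshold. For band-limited disturbances, the best accuracy has order $h^2$ below it and $h^3$ at it, and is exponentially small in $1/h$ above it. The exponent is determined up to absolute constants. A second sharp threshold, $A=2$, governs the exact rejection of disturbances with unknown period.

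## I. Introduction

In continuous time, the Super-Twisting Controller (STC) rejects every perturbation with bounded slope [1]. With sampling, an error remains. Andritsch *et al.* [2] asked that this error be proportional to $h^2$ and independent of the gains, and gave a modified implicit discretization with both properties. Seeber and Andritsch [3] proved that it converges globally, and that its bound $Lh^2$ cannot be improved if only the slope bound $L$ is known.

This settles the worst case only. The steady-state error of that controller is $h^2$ times a local average of the slope. A ramp, which is perfectly predictable, therefore causes the largest possible error. The usual remedies are a higher controller order or an internal model, and both must be matched to the disturbance.

The question is whether independence from the gains can be extended to independence from the disturbance model. A single controller should then:

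- converge in finite time, without discretization chattering;
- keep the error below $ALh^2$, with a prescribed constant $A$ and the actual slope bound $L$;
- be almost as accurate, on each disturbance class, as the best controller that has the second property and is designed for that class.

Such a controller is constructed here for every $A>1$, covering all convex, symmetric, shift-invariant classes. It loses a factor of at most $3.5$ for $A=2$. The attainable accuracy is then determined:

- For disturbances of bandwidth $\Omega$ with $\Omega h\le1/15$, the optimal error has order $h^2$ if $A<3/2$. If $A\ge3/2$, it is $\Omega h^3(A-\tfrac12)^{-\Theta(1/(\Omega h))}$ times the amplitude, up to factors independent of $\Omega$ and $h$.
- If $A>3/2$, the same controller has accuracy order $n+2$ whenever the slope has $n$ bounded derivatives, for all $n$ at once. It has root-exponential accuracy when the slope is bounded and analytic in a strip.
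- If $A\ge2$, it asymptotically rejects every admissible almost periodic slope. If $A<2$, no controller rejects all periodic classes.

The lower bounds concern deterministic controllers and errors that settle uniformly over the class. Measurements are exact and errors are taken at the sampling instants, except in Sections IV-D and IV-E.

Section II reviews earlier work. Section III presents the controller and the main theorem, and Section IV evaluates its accuracy analytically. The longer proofs are in the appendices.

### Mathematical Notations

Let $\operatorname{sat}(x)=\max(-1,\min(1,x))$ and $\Lambda(\tau)=\max(0,1-|\tau|)$. For a polynomial $G(\lambda)=\sum_jg_j\lambda^j$, let $\|G\|_1=\sum_j|g_j|$. The letters $c$ and $C$ denote positive absolute constants, which may change from one occurrence to the next.

## II. Related Work

The plant is
$$\dot x=u+\varphi,\qquad \dot\varphi=\Delta,$$
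where the disturbance $\Delta$ is measurable and $|\Delta|\le\bar L$ with known $\bar L>0$. The input equals $u_k$ on $[kh,(k+1)h)$. As in [2], let $x_k=x(kh)$ and let $\varphi_k$ be the mean of $\varphi$ on this interval. The exact sampled model is
$$
\begin{aligned}
x_{k+1}&=x_k+hu_k+h\varphi_k,\qquad \varphi_{k+1}=\varphi_k+h\Delta_k,\\
\Delta_k&=\int\Lambda(\tau)\,\Delta\big((k+1+\tau)h\big)\,d\tau .
\end{aligned}\tag{1}
$$
At time $k$, the values $\Delta_0,\dots,\Delta_{k-2}$ can be computed from the measured states and the applied inputs.

### A. Modified Implicit Discretization

The controller of [2] is
$$u_k=-\alpha\Psi_1(x_k)+\nu_{k+1},\qquad \nu_{k+1}=\nu_k-h\beta\Psi_2(x_k),\tag{2}$$
where $\Psi_2(x)=\operatorname{sat}(x/(h^2\beta))$ and
$$\Psi_1(x)=\frac{h\beta}{\alpha}\Psi_2(x)+\operatorname{sign}(x)\Big(\sqrt{\tfrac{h^2\alpha^2}{4}+\max(0,|x|-h^2\beta)}-\tfrac{h\alpha}{2}\Big).$$

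The following result is taken from [3, Lemma 6.5 and proof of Theorem 3.4]. Let (2) act on $x_{k+1}=x_k+h(u_k+w_k)$, where $|w_{k+1}-w_k|\le L'h$, $\beta>L'$ and $\alpha>\sqrt{\beta+L'}$. Then there is a $K$ such that
$$x_{k+2}=h(w_{k+1}-w_k)\qquad\text{for all }k\ge K.\tag{3}$$

For fixed $x_0,\nu_0,w_0$, the index $K$ can be chosen independently of the sequence $w$. Indeed, (3) holds from the first $k$ with $|x_k|,|x_{k+1}|<h^2\beta$ [2, Proposition 1]. This is an open condition on the increments of $w$, which range over a compact set in the product topology.

### B. Higher Accuracy Orders

Compensation by a delayed disturbance estimate goes back to Su *et al.* [4]. Implicit discretizations with gain-independent accuracy are also known for differentiators of any order [5], and for a third-order controller of the double integrator [6]. In these designs the accuracy order is fixed in advance, and polynomial signals attain the error bounds. Adaptation to an unknown noise level, with a fixed smoothness class, is treated in [7].

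### C. Adaptive Filtering and Optimal Recovery

The proofs borrow three ideas.

- Estimators are compared by commuting their convolution kernels and intersecting error intervals. This comes from adaptive estimation [8], [9]. The closest results are those of [10], [11], which compete with an unknown linear filter under Gaussian noise.
- Nonlinear rules are reduced to linear ones by Smolyak's lemma from optimal recovery [12].
- The sparse filters in Appendix B are those of Güntürk [13], designed for sigma-delta quantization.

A related root-exponential barrier for stable approximation from equispaced samples is proved in [14].

## III. Proposed Discrete-Time STC

Fix arbitrary initial values $x_0$ and $\varphi_0$, so that $\Delta$ determines $\varphi$. A *controller* $\mathcal C$ is any sequence of maps $u_k=\mu_k(x_0,\dots,x_k)$.

A *class* $F$ is a nonempty set of disturbances on $[0,\infty)$, bounded by $\bar L$, that is convex, satisfies $F=-F$, and contains $\Delta(\cdot+h)$ whenever it contains $\Delta$. An example is $F_L=\{\Delta:|\Delta|\le L\}$ with $L\le\bar L$. The worst-case steady-state error is
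$$e(\mathcal C,F)=\limsup_{k\to\infty}\ \sup_{\Delta\in F}|x_k|.$$
A controller is called *$A$-accurate* if
$$e(\mathcal C,F_L)\le ALh^2\qquad\text{for all }L\in[0,\bar L].$$
This formalizes the gain-independent accuracy required in [2]. With suitable gains, controller (2) is $1$-accurate, and no controller achieves $A<1$ [3].

Let $e_A^*(F)$ be the infimum of $e(\mathcal C,F)$ over all $A$-accurate controllers. These may be nonlinear, time-varying and tailored to $F$.

### A. Prediction Filters

A *filter* is a real polynomial $G(\lambda)=\sum_jg_j\lambda^j$ with $g_0=1$. For $k\ge\deg G$, its residual is $(G\Delta)_k=\sum_jg_j\Delta_{k-j}$. By (1),
$$(G\Delta)_k=\int s_G(\tau)\,\Delta\big((k+2-\tau)h\big)\,d\tau,\qquad s_G(\tau)=\sum_jg_j\Lambda(\tau-1-j).\tag{4}$$
Put $\|G\|=\int|s_G|$, for any polynomial $G$. Then
$$\sup_{\Delta\in F_L}|(G\Delta)_k|=L\|G\|,\qquad \|G\|\le\|G\|_1,\qquad\|1\|=1,\qquad\|1-\lambda\|=\tfrac32 .$$

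An affine function on a unit interval with end values $a,b$ has $L^1$ norm at least $(|a|+|b|)/4$. Since $s_G(j+1)=g_j$ and $\int_0^1|s_G|=1/2$, every filter with $\|G\|\le A$ satisfies
$$\sum_{j\ge1}|g_j|\le\gamma:=2A-\tfrac32.\tag{5}$$

### B. Controller

Let $T_k=\lfloor k/2\rfloor$, and let $\mathcal G_k$ be the compact convex set of filters with $\deg G\le T_k$ and $\|G\|\le A$. Each $G\in\mathcal G_k$ gives a prediction of $\Delta_k$ and a record of its recent errors,
$$\pi_k(G)=-\sum_{j\ge1}g_j\Delta_{k-j},\qquad \rho_k(G)=\max_{k-T_k\le j<k}|(G\Delta)_j|.$$
An empty maximum is zero. Two convex programs yield
$$a_k=\max_{G\in\mathcal G_k}\big(\pi_k(G)-\gamma\rho_k(G)\big),\qquad b_k=\min_{G\in\mathcal G_k}\big(\pi_k(G)+\gamma\rho_k(G)\big).$$
It is shown below that $a_k\le b_k$. Let $q_k$ be the point of $[a_k,b_k]$ closest to zero, and set $p_k=\bar L\operatorname{sat}(q_k/\bar L)$ and $p_{-1}=0$.

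The proposed controller $\mathcal C_A$ is
$$u_k=-\alpha\Psi_1(x_k)+\nu_{k+1},\qquad \nu_{k+1}=\nu_k-h\beta\Psi_2(x_k)-hp_{k-1}.\tag{6}$$
It is causal, because $p_{k-1}$ uses only $\Delta_0,\dots,\Delta_{k-2}$. From now on, its parameters satisfy
$$A>1,\qquad\beta>2\bar L,\qquad\alpha>\sqrt{\beta+2\bar L}.\tag{7}$$

**Proposition 1.** *Under (7), there is a $K$, independent of $\Delta\in F_{\bar L}$, such that for all $k\ge K$*
$$|x_{k+2}|\le ALh^2\qquad\text{if }\Delta\in F_L,\tag{8}$$
$$|x_{k+2}|\le(2A-\tfrac12)\,h^2\max_{k-T_k\le j\le k}|(G\Delta)_j|\qquad\text{for all }G\in\mathcal G_k.\tag{9}$$
*In particular, $\mathcal C_A$ is $A$-accurate. For $\Delta\equiv0$ it coincides with (2), so no discretization chattering occurs.*

*Proof.* Let $G=1-H$ and $G'=1-H'$ belong to $\mathcal G_k$. Then
$$H-H'=HG'-H'G .$$
Apply this identity to the sequence $(\Delta_j)$ at time $k$. Neither $H$ nor $H'$ has a constant term, so (5) gives
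$$|\pi_k(G)-\pi_k(G')|\le\gamma\rho_k(G')+\gamma\rho_k(G).$$
Hence $a_k\le b_k$, and $|q_k-\pi_k(G)|\le\gamma\rho_k(G)$ for every $G\in\mathcal G_k$. Since $\Delta_k-\pi_k(G)=(G\Delta)_k$,
$$|\Delta_k-q_k|\le(1+\gamma)\max_{k-T_k\le j\le k}|(G\Delta)_j|.\tag{10}$$
Because $|\Delta_k|\le\bar L$, replacing $q_k$ by $p_k$ does not increase the left-hand side. Also $|\Delta_k-p_k|\le2\bar L$.

If $q_k>0$, then $q_k=a_k\le\pi_k(G)$ for a maximizing $G$. Thus $p_k$ lies between $\pi_k(1)=0$ and $\pi_k(G)$. The case $q_k<0$ is symmetric, and for $q_k=0$ one takes $G=1$. By convexity of $\mathcal G_k$, there is a $G''\in\mathcal G_k$ with $p_k=\pi_k(G'')$. Therefore $|\Delta_k-p_k|\le AL$ on $F_L$.

Finally, put
$$w_k=\varphi_k-h\sum_{0\le j<k}p_j,\qquad \nu_k^0=\nu_k+h\sum_{0\le j<k-1}p_j.$$
In these variables, the closed loop is controller (2) with state $\nu_k^0$ and perturbation $w_k$. Moreover, $w_{k+1}-w_k=h(\Delta_k-p_k)$. So (3) applies with $L'=2\bar L$ and gives $x_{k+2}=h^2(\Delta_k-p_k)$ for $k\ge K$. This proves (8) and (9). If $\Delta\equiv0$, then $p_k=0$ for all $k$. ∎

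For a class $F$, the quantity $\sup_{\Delta\in F}|(G\Delta)_k|$ is nonincreasing in $k\ge\deg G$, by shift invariance. Denote its limit by $J_F(G)$, and let
$$\Phi_F(a)=\inf\{J_F(G):G\text{ is a filter with }\|G\|\le a\}.$$

**Theorem 2.** *Under (7), every class $F$ satisfies*
$$\min(1,A-1)\,h^2\Phi_F(A)\ \le\ e_A^*(F)\ \le\ e(\mathcal C_A,F)\ \le\ (2A-\tfrac12)\,h^2\Phi_F(A).$$
*Hence the single controller $\mathcal C_A$ is optimal among all $A$-accurate controllers, for all classes simultaneously, up to the factor $(2A-\frac12)/\min(1,A-1)$.*

The proof is in Appendix A. The factor is $5$ for $A=3/2$ and $3.5$ for $A=2$. It does not depend on $F$, $h$ or the gains.

The computational effort of $\mathcal C_A$ grows with $k$. It becomes bounded if $T_k$ is capped at some $T$. One may also replace $\mathcal G_k$ by a finite subset containing $1$. The proof of Proposition 1 still applies: (8) is unchanged, and (9) holds for the filters that are kept.

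## IV. Evaluation for Specific Disturbances

Throughout this section, $0<M\le\bar L$ and $\omega=\Omega h>0$.

### A. Band-Limited Disturbances

Let $B=B(\Omega,M)$ be the class of disturbances that extend to entire functions of exponential type at most $\Omega$, real and bounded by $M$ on the real axis.

**Theorem 3.** *Let $\omega\le1/15$.*

*(i) If $1\le A<3/2$, then*
$$(\tfrac32-A)Mh^2\le e_A^*(B)\le Mh^2.$$
*The lower bound already holds for the class of constant $\Delta$ with $|\Delta|\le M$, that is, for ramp perturbations.*

*(ii) If $A\ge3/2$ and (7) holds, then*
$$cMh^2\omega\,(A-\tfrac12)^{-C/\omega}\le e_A^*(B)\le e(\mathcal C_A,B)\le30AMh^2\omega\,(A-\tfrac12)^{-1/(14\omega)}.$$

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

The optimal accuracy order is thus two for $A<3/2$, three for $A=3/2$, and infinite for $A>3/2$. In particular, every controller with the optimal Lipschitz guarantee $A=1$ has an error of order $h^2$ on ramps.

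A fixed linear predictor with summable coefficients cannot give the rate in (ii) for all $\Omega$ when $A>3/2$. Its error transfer function would have to be $O(e^{-b/|\theta|})$ near $\theta=0$ for some $b>0$. This is impossible, since a nonzero bounded analytic function in the disk has an integrable logarithm on the circle.

### B. Smooth and Analytic Disturbances

**Corollary 4.** *Let $A=\frac32+\varepsilon$ with $0<\varepsilon\le1$, and assume (7).*

*(i) Let $n\ge1$, $\omega\le\varepsilon/n$ and $F=\{\Delta:|\Delta|\le M,\ |\Delta^{(n)}|\le M\Omega^n\}$. Then*
$$c\Big(\frac{cn}{\varepsilon}\Big)^{n-1}M\Omega^nh^{n+2}\le e_A^*(F)\le e(\mathcal C_A,F)\le C\Big(\frac{Cn}{\varepsilon}\Big)^{n-1}M\Omega^nh^{n+2}.$$

*(ii) Let $h\le\varepsilon R$, and let $F$ consist of the real disturbances that extend analytically to $|\operatorname{Im}t|<R$ with bound $M$. Then*
$$c\,\frac{Mh^3}{R}e^{-C\sqrt{\varepsilon R/h}}\le e_A^*(F)\le e(\mathcal C_A,F)\le C\,\frac{Mh^3}{R}e^{-c\sqrt{\varepsilon R/h}}.$$

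This is also proved in Appendices B and C.

Without $A$-accuracy, the filter $(1-\lambda)^n$ would give the constant $1$ in (i). The growth like $n^n$ is therefore the price of keeping the gain-independent Lipschitz guarantee.

### C. Periodic and Almost Periodic Disturbances

For an integer $P\ge2$, let $\Pi_P$ be the class of $Ph$-periodic disturbances bounded by $M$.

**Theorem 5.** *(i) If $A\ge2$ and (7) holds, then $e(\mathcal C_A,\Pi_P)=0$ for every $P$. Moreover, $x_k\to0$ for every Bohr almost periodic $\Delta$ with $|\Delta|\le\bar L$.*

*(ii) If $1\le A<2$, then $e_A^*(\Pi_P)\ge(2-A-3^{1-P})Mh^2$. This bound is positive for large $P$.*

*Proof.* (i) Use (9) with $G=1-\lambda^T$, for which $\|G\|\le2$. On $\Pi_P$, take $T=P$. If $\Delta$ is almost periodic, so is the sequence $(\Delta_k)$. Then $\sup_k|\Delta_k-\Delta_{k-T}|$ is arbitrarily small for suitable positive integers $T$.

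Part (ii) is proved in Appendix C. ∎

For example, [2] tests its controller with
$$\Delta(t)=1.2\cos2t+0.4\sqrt{10}\cos\sqrt{10}t+5.$$
Controller (2) leaves the persistent error $h^2\Delta_k$. With $\bar L=8$, the controller $\mathcal C_2$ drives $x_k$ to zero for every $h$, without knowing the frequencies or their number.

### D. Measurement Noise

**Proposition 6.** *Let $\mathcal C_A$, with $A>1$, receive $x_k+\eta_k$, where $|\eta_k|\le N$. Put $L'=2\bar L+4N/h^2$, and suppose $\beta>L'$ and $\alpha>\sqrt{\beta+L'}$. Then every filter with $\|G\|\le A$ satisfies*
$$\limsup_k|x_k|\le(1+\gamma)h^2\limsup_k|(G\Delta)_k|+\big(4(1+\gamma)^2+1\big)N.$$

*Proof.* The measurements obey the recursion in (1) with
$$\tilde\Delta_k=\Delta_k+(\eta_{k+2}-2\eta_{k+1}+\eta_k)/h^2$$
in place of $\Delta_k$. Since $|\tilde\Delta_k-p_k|\le L'$, the measurement at time $k+2$ eventually equals $h^2(\tilde\Delta_k-p_k)$. Furthermore,
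$$|\tilde\Delta_k-p_k|\le\max\big(|\tilde\Delta_k-q_k|,\,4N/h^2\big).$$
Inequality (10) holds for arbitrary sequences, and (5) gives $|(G\tilde\Delta)_j-(G\Delta)_j|\le4(1+\gamma)N/h^2$. Combining these bounds and adding $N$ proves the claim. ∎

The noise term is the same for every accuracy order. For the filter $(1-\lambda)^n$ it would grow like $2^n$.

### E. Error Between the Samples

With a zero-order hold, $x(t)$ deviates from the linear interpolant of its samples by at most $Lh^2/8$ on $F_L$. Constant disturbances attain this bound, whatever the controller. For band-limited disturbances, shaping the input removes this obstacle.

**Proposition 7.** *A causal signal with zero mean on each sampling interval can be added to the input of $\mathcal C_A$, without knowledge of $L$, $\Omega$ or $M$, with the following effect. The samples are unchanged. The worst-case steady-state deviation of $x(t)$ from their linear interpolant is at most $CLh^2$ on $F_L$. On $B(\Omega,M)$ with $\omega\le1$, it is at most $CMh^2\omega e^{-1/(6\omega)}$.*

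The proof is in Appendix D. For $A>3/2$, Theorem 3 then gives exponential accuracy on $B$ in continuous time as well.

## V. Conclusion

A bounded predictor makes the sampled accuracy of the modified implicit STC near-optimal for every convex, symmetric, shift-invariant disturbance class. The cost is a prescribed factor $A$ in the Lipschitz guarantee. Orders above three are attainable on smooth disturbances exactly when $A>3/2$, and all periodic classes can be rejected exactly when $A\ge2$. The best factor in Theorem 2 and the exact constant in the exponent of Theorem 3 remain open.

## Appendix A: Proof of Theorem 2

**Upper bound.** A filter with $\|G\|\le A$ belongs to $\mathcal G_k$ for all large $k$, and $k-T_k\to\infty$. So (9) gives $e(\mathcal C_A,F)\le(2A-\frac12)h^2J_F(G)$. Take the infimum over $G$. The middle inequality holds because $\mathcal C_A$ is $A$-accurate.

**Reduction to filters.** Every controller, every class $F$ and every $L\in[0,\bar L]$ satisfy
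$$e(\mathcal C,F_L)+e(\mathcal C,F)\ \ge\ h^2\inf_G\big(L\|G\|+J_F(G)\big),\tag{11}$$
where the infimum is over all filters.

To prove this, fix $k$ and consider the bounded, convex, symmetric set
$$D=\{(\Delta_j-\Delta'_j)_{j=0}^k:\ \Delta\in F_L,\ \Delta'\in F\}\subset\mathbb R^{k+1}.$$
Let $d^*$ be the supremum of $|d_k|$ over those $d\in D$ with $d_0=\dots=d_{k-1}=0$. Two disturbances that generate such a $d$ produce the same $x_0,\dots,x_{k+1}$ and the same $u_0,\dots,u_{k+1}$. Their values of $x_{k+2}$ differ by $h^2d_k$. Thus
$$h^2d^*\le\sup_{F_L}|x_{k+2}|+\sup_F|x_{k+2}|.\tag{12}$$

Equip $V=\operatorname{span}D$ with the Minkowski functional of $D$, which is a norm. On the subspace $V_0=\{d\in V:d_0=\dots=d_{k-1}=0\}$, the functional $d\mapsto d_k$ has norm $d^*$. By the Hahn–Banach theorem, it extends to a functional $f$ on $V$ with the same norm.

Since $f(d)-d_k$ vanishes on $V_0$, it is a linear combination of $d_0,\dots,d_{k-1}$. Hence $f(d)=\sum_jg_jd_{k-j}$ for a filter $G$ of degree at most $k$. By symmetry of $F_L$ and $F$,
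$$d^*\ge\sup_Df=L\|G\|+\sup_{\Delta'\in F}|(G\Delta')_k|\ge L\|G\|+J_F(G).$$
Combining this with (12) and letting $k\to\infty$ gives (11).

**Lower bound.** The function $\Phi_F$ is convex and nonincreasing, and $\Phi_F(1)\le\bar L$. Since $A>1$, it has a subgradient $-L^*\le0$ at $A$. The subgradient inequality at $a=1$ gives $(A-1)L^*\le\bar L$.

Put $\kappa=\min(1,A-1)$ and $L=\kappa L^*\le\bar L$. Every filter satisfies
$$J_F(G)\ge\kappa\Phi_F(\|G\|)\ge\kappa\Phi_F(A)-L(\|G\|-A).$$
The right-hand side of (11) is therefore at least $h^2(\kappa\Phi_F(A)+AL)$. For an $A$-accurate controller, $e(\mathcal C,F_L)\le ALh^2$. It follows that $e(\mathcal C,F)\ge\kappa h^2\Phi_F(A)$. ∎

## Appendix B: Upper Bounds in Theorem 3 and Corollary 4

By Theorem 2, it suffices to exhibit good filters. For positive integers $m,\sigma,n$, define, following [13],
$$t_i=m+\sigma i^2,\qquad c_i=\prod_{j\ne i}\frac{t_j}{t_j-t_i},\qquad G=1-\sum_ic_i\lambda^{t_i},$$
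with $i,j\in\{0,\dots,n-1\}$. Put $\xi=\pi\sqrt{m/\sigma}$. Euler's product gives
$$1\le c_0=\prod_{j=1}^{n-1}\Big(1+\frac m{\sigma j^2}\Big)\le\frac{\sinh\xi}{\xi}.$$
For $i\ge1$,
$$|c_i|=2c_0\,\frac m{t_i}\,\frac{((n-1)!)^2}{(n-1-i)!\,(n-1+i)!}\le\frac{2c_0m}{t_i}.$$
Since $1+2\sum_{i\ge1}m/(m+\sigma i^2)=\xi\coth\xi$, it follows that
$$\sum_i|c_i|\le\cosh\xi.\tag{13}$$

The $c_i$ are the Lagrange weights for extrapolation from the points $k-t_i$ to $k$. Suppose $|\Delta^{(n)}|\le M_n$. Formula (1), read for real $k$, defines a function whose $n$th derivative is bounded by $M_nh^n$. The interpolation remainder gives
$$|(G\Delta)_k|\le M_nh^n\frac{\prod_it_i}{n!}=mc_0\,\sigma^{n-1}\frac{(n-1)!}{n}M_nh^n.\tag{14}$$

On $B$, Bernstein's inequality gives $M_n=M\Omega^n$. Use $(n-1)!/n\le(n/e)^{n-1}$ and choose $n=\max(1,\lfloor1/(\sigma\omega)\rfloor)$. Then
$$J_B(G)\le mc_0M\omega\,(\sigma\omega n/e)^{n-1}\le e^2mc_0\,M\omega\,e^{-1/(\sigma\omega)}.\tag{15}$$

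Now let $m=1$, $0<\varepsilon\le1$ and $\sigma=\lceil6/\varepsilon\rceil\le7/\varepsilon$. As $\cosh(\pi/\sqrt6)<2$, the power series of $\cosh$ gives $\cosh\xi\le1+\varepsilon$. In particular, $c_0\le2$. From (13) and $c_0\ge1$,
$$\|G\|\le\|1-\lambda\|+\|G-(1-\lambda)\|_1\le\tfrac32+\cosh\xi-1\le\tfrac32+\varepsilon .$$

**Theorem 3.** Controller (2) gives the upper bound in (i). For (ii), three cases are distinguished.

*Case 1: $A=3/2$.* The filter $1-\lambda$ gives $\Phi_B(A)\le M\omega$.

*Case 2: $3/2<A\le3$.* Take $\varepsilon=\min(1,A-\frac32)$, so that $\varepsilon\ge\log(A-\frac12)$. Then (15) gives
$$\Phi_B(A)\le15M\omega(A-\tfrac12)^{-1/(7\omega)}.$$

*Case 3: $A>3$.* Take $\sigma=6$, so that $\|G\|_1<3$. Let $\ell=\lfloor\log_3A\rfloor\ge\frac12\log_3A$. Then $\|G^\ell\|\le A$.

The interpolation estimate, applied to the entire function $\Delta$ itself, shows that $\Delta\mapsto\sum_jg_j\Delta(\cdot-jh)$ maps $B(\Omega,M)$ into $B(\Omega,15\omega e^{-1/(6\omega)}M)$. Since $15\omega\le1$,
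$$\Phi_B(A)\le15M\omega e^{-\ell/(6\omega)}\le15M\omega(A-\tfrac12)^{-1/(14\omega)}.$$

In each case, Theorem 2 yields the stated upper bound.

**Corollary 4.** For (i), inequality (14) gives $\Phi_F(A)\le2\big(7n/(e\varepsilon)\big)^{n-1}M\omega^n$.

For (ii), Cauchy's estimate gives $M_n=Mn!/R^n$. Choose $n-1=j=\lfloor\sqrt{R/(\sigma h)}\rfloor$, and use $j!/j^j\le2^{1-j}$. Then (14) yields
$$\Phi_F(A)\le\frac{2Mh}R\Big(\frac{\sigma h}R\Big)^j(j!)^2\le\frac{32Mh}{R}\,4^{-\sqrt{\varepsilon R/(7h)}}.\qquad∎$$

## Appendix C: Lower Bounds in Theorem 3, Corollary 4 and Theorem 5

### The threshold 3/2

Define a test function $v$ by the table.

| $\tau$ | $[0,\frac32)$ | $[\frac32,3)$ | $[3,\frac72)$ | $[\frac72,4)$ | $[4,\infty)$ |
|---|---|---|---|---|---|
| $v(\tau)$ | $1$ | $-1$ | $-\frac38$ | $-\frac78$ | $-\frac34$ |

On a unit interval, each of the two linear hat pieces gives weight $3/8$ to the half next to its peak and $1/8$ to the other half. It follows that $\int\Lambda(\tau-1-j)v(\tau)\,d\tau$ equals $3/4$ for $j=0$ and $-3/4$ for every $j\ge1$. Hence
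$$\int s_Gv=\tfrac32-\tfrac34G(1).$$
Moreover, $|v|\le7/8$ on $[3,\infty)$, and $\int_3^\infty|s_G|\ge\frac14\sum_{j\ge2}|g_j|$. Every filter therefore satisfies
$$\|G\|\ge\tfrac32-\tfrac34G(1)+\tfrac1{32}\sum_{j\ge2}|g_j|.\tag{16}$$

For the class of constants bounded by $M$, one has $J_F(G)=M|G(1)|$. By (16), $M\|G\|+J_F(G)\ge\frac32M$. Inequality (11) with $L=M$ now proves the lower bound in Theorem 3(i).

### Limit on low-frequency attenuation

Let $\|G\|\le\frac32+\varepsilon$ with $\varepsilon\ge0$, and let $0<\omega\le1$. The claim is
$$\mu:=\max_{|\theta|\le\omega}|G(e^{i\theta})|\ \ge\ c\,\omega\,(1+\varepsilon)^{-C/\omega}.\tag{17}$$

It suffices to treat $\mu\le\omega/49$. By (16), $\sum_{j\ge2}|g_j|\le32\varepsilon+24|G(1)|$. Also $|1+g_1|\le|G(1)|+\sum_{j\ge2}|g_j|$. Thus
$$\|G-(1-\lambda)\|_1\le64\varepsilon+49|G(1)|\le\delta:=64\varepsilon+\omega .$$

Put $Y(\lambda)=G(\lambda)/(1+\delta-\lambda)$. On the closed unit disk, $|1+\delta-\lambda|\ge\max(\delta,|1-\lambda|)$. So $|Y|\le2$ on the unit circle, and $|Y|\le\mu/\delta$ on the arc $|\theta|\le\omega$.

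Let $r=1/(1+2\delta)$. Since $G-(1-\lambda)$ has no constant term, $G(r)\ge1-r-\delta r$. This gives
$$|Y(r)|\ge\frac1{3+2\delta}.$$

On the arc, the Poisson kernel at $r$ is at least
$$\frac{1-r^2}{(1-r)^2+r\omega^2}=\frac{4\delta(1+\delta)}{4\delta^2+(1+2\delta)\omega^2}\ge\frac{4(1+\delta)}{7\delta},$$
where $\omega\le\min(1,\delta)$ was used. The harmonic measure $\zeta$ of the arc at $r$ thus satisfies $\zeta\ge\omega(1+\delta)/(6\delta)$.

Subharmonicity of $\log|Y|$ gives $|Y(r)|\le(\mu/\delta)^\zeta\,2^{1-\zeta}$, and hence
$$\mu\ge2\delta\,(6+4\delta)^{-1/\zeta}.$$
Since $\delta/(1+\delta)\le\min(1,\log(1+\delta))$,
$$\frac{\log(6+4\delta)}{\zeta}\le\frac{18}{\omega}\log(1+\delta)\le18+\frac{1152}{\omega}\log(1+\varepsilon).$$
Together with $\delta\ge\omega$, this proves (17).

### Application to the classes

Suppose that $F$ contains all sinusoids of amplitude $M'$ and frequency at most $\omega'/h$, where $\omega'\le1$. For the frequency $\theta/h$, the residual has amplitude
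$$M'\,|G(e^{i\theta})|\Big(\frac{\sin(\theta/2)}{\theta/2}\Big)^2\ge0.9\,M'|G(e^{i\theta})|.$$
The supremum over the phase attains this amplitude at every $k$. By (17) and Theorem 2, for $A=\frac32+\varepsilon$ with $\varepsilon\ge0$,
$$e_A^*(F)\ge cM'h^2\omega'(1+\varepsilon)^{-C/\omega'}.$$
The stated lower bounds follow from these choices:

- Theorem 3(ii): $\omega'=\omega$ and $M'=M$.
- Corollary 4(i): $\omega'=\varepsilon/n$ and $M'=M(\omega/\omega')^n$.
- Corollary 4(ii): $\omega'=\sqrt{\varepsilon h/R}$ and $M'=Me^{-\omega'R/h}$. Here $h/R\le\omega'\le1$ and $\varepsilon/\omega'=\omega'R/h=\sqrt{\varepsilon R/h}$.

### The threshold 2

For $F=\Pi_P$, equation (4) gives
$$J_F(G)=M\int_0^P\Big|\sum_{i\ge0}s_G(\tau+iP)\Big|\,d\tau\ge M\int_0^P|s_G|-M\int_P^\infty|s_G|.$$
Thus $M\|G\|+J_F(G)\ge2M\int_0^P|s_G|$.

Define a new test function by $v=1$ on $[0,1)$ and $v=0$ on $[P,\infty)$. On $[j,j+1)$ with $1\le j<P$, let $v=(-1)^{j-1}$ on the first half and $v=(-1)^{j-1}(1-4\cdot3^{j-P})$ on the second half. Then $|v|\le1$.

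On $[j,j+1)$, the integrals of $v$ against the falling and the rising hat piece are, respectively,
$$\tfrac12(-1)^{j-1}(1-3^{j-P})\qquad\text{and}\qquad\tfrac12(-1)^{j-1}(1-3^{j+1-P}).$$
These cancel at every node except $\tau=1$. Therefore
$$\int_0^P|s_G|\ge\int s_Gv=1-\tfrac12\,3^{1-P}.$$
Inequality (11) with $L=M$ proves Theorem 5(ii). ∎

## Appendix D: Proof of Proposition 7

**Prediction over several steps.** For $m\ge1$, put $\Gamma_m=\cosh(\pi\sqrt{m/6})$. Repeat the construction of $q_k$ with three changes:

- use the filters $1-\sum_{j=m}^{T_k}c_j\lambda^j$ with $\sum_j|c_j|\le\Gamma_m$;
- replace $\gamma$ by $\Gamma_m$;
- take the residuals over $k-T_k\le j\le k-m$.

The result $q_k^m$ depends only on $\Delta_0,\dots,\Delta_{k-m}$. The filter $G=1$ shows that $|q_k^m|\le\Gamma_mL$ on $F_L$. The proof of (10) applies unchanged. With (13) and (15) for $\sigma=6$, it gives
$$\limsup_k\ \sup_{\Delta\in B}|\Delta_k-q_k^m|\le Cm\Gamma_m^2M\omega e^{-1/(6\omega)}.\tag{18}$$

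**Reconstruction of the deviation.** Let $\varrho_k(\tau)$, $0\le\tau\le1$, be the deviation of $x((k+\tau)h)$ from the linear interpolant under a zero-order hold. It depends only on $\Delta$. For $\Delta(t)=e^{i\theta t/h}$,
$$\varrho_k(\tau)=h^2Q(\theta,\tau)\Delta_k,\qquad Q(\theta,\tau)=\frac{e^{i\theta\tau}-1-\tau(e^{i\theta}-1)}{(e^{i\theta}-1)^2}.$$
The function $Q$ is analytic in $\theta$ for $|\theta|<2\pi$.

Choose an even cutoff $\chi$ of Gevrey order $3/2$ that equals one on $[-2,2]$ and is supported in $(-3,3)$. On $[-\pi,\pi]$, expand $\chi Q=\sum_jW_j(\tau)e^{ij\theta}$. The $W_j$ are real and smooth, vanish at $\tau=0$ and $\tau=1$, and satisfy $|W_j(\tau)|\le Ce^{-c|j|^{2/3}}$.

For $\Delta\in B$ with $\omega\le1$, extended to the real axis,
$$\varrho_k(\tau)=h^2\sum_{j\in\mathbb Z}W_j(\tau)\Delta_{k+j}.$$
Indeed, both sides are convolutions of $\Delta$ with integrable kernels whose Fourier transforms agree near the spectrum of $\Delta$.

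**The added input.** Define
$$\hat\varrho_k(\tau)=h^2\sum_{j=-k}^{-2}W_j(\tau)\Delta_{k+j}+h^2\sum_{j=-1}^{k}W_j(\tau)\,q_{k+j}^{\,j+2}$$
for $k\ge2$, and $\hat\varrho_0=\hat\varrho_1=0$. This function is known at time $k$. Add the input $-\hat\varrho_k'(\tau)/h$ at time $(k+\tau)h$. It has zero mean on the interval, and it changes the deviation to $\varrho_k-\hat\varrho_k$.

The series $\sum_mm\Gamma_m^2e^{-cm^{2/3}}$ converges. On $F_L$, this gives $|\varrho_k-\hat\varrho_k|\le CLh^2$. On $B$, inequality (18) and dominated convergence give the second bound. ∎
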